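# Minimax Rates for Distributionally Robust Multimodal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of worst-case risk from $N$ samples when each of $K$ modalities may shift within its own $\chi^2$ ball while the copula stays fixed. Yang and Ma approximate this ambiguity set by one joint ball. They state an upper bound of order $N^{-1/2}$ and a lower bound of order $N^{-1}$. We first sharpen both bounds, and then remove the approximation. Fix any known copula whose log-density has bounded partial derivatives, $K\ge2$ modalities, and a common radius $\rho$ bounded away from zero. Once $N$ exceeds a fixed polynomial in $K$ and $\rho$, the minimax error over bounded losses has order

$$K\sqrt{\frac{(1+\rho)\log(2+\rho)\,\log N}{N}},$$

and the plug-in estimator attains it. Up to logarithms, the sample cost is thus quadratic in $K$, whereas an enclosing joint ball has exponential cost. The factor $\log N$ is unavoidable as soon as there are two modalities.

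## 1 Introduction

A multimodal predictor combines sources, such as images, text and laboratory values, that can drift by different amounts after deployment. Yang and Ma [1] model this with distributionally robust optimization (DRO): modality $k$ has a $\chi^2$ budget $\rho_k$, and the copula is preserved. After neglecting higher-order terms, they replace these constraints by a joint $\chi^2$ ball of radius

$$\mathcal B=\sum_k\rho_k+2\sum_{i<j}|\gamma_{ij}|\sqrt{\rho_i\rho_j},$$

where the $\gamma_{ij}$ are correlations. For losses in $[0,M]$, their main theorem bounds the estimation error for that ball, with probability $1-2e^{-t}$, by

$$M\sqrt{2\mathcal Bt/N}+M\sqrt{t/(2N)}+O(\sqrt{\mathcal B}/N).\tag{1}$$

A single ball is well studied. Duchi and Namkoong [2] establish the rate $N^{-1/2}$ up to logarithms. Levy et al. [3] bound the bias by $O(M\sqrt{(1+\mathcal B)\log N/N})$, and Aigner-Horev et al. [4] obtain near-optimal learning rates for the 0–1 loss. These results do not cover the modality-wise set, which is nonconvex. Product ambiguity sets have been studied for optimal transport [5]. A close analogue is the subsampling of dense $K$-ary constraint satisfaction problems. There, over a fixed alphabet, $\tilde O(K^{12}\varepsilon^{-6})$ samples suffice for accuracy $\varepsilon$ [6], and $O(\varepsilon^{-2})$ suffice for fixed $K$ [7]. Those problems involve neither unbounded likelihood ratios nor a copula.

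Our main contribution is a pair of matching bounds for the modality-wise risk itself (Theorems 2 and 3). We know of no earlier minimax rate for this quantity. The upper bound uses the entropic descent method of Burstein, Iosevich and Krause [8], which builds on the level-set arguments of Bourgain and of Haviv and Regev [9]. We also strengthen (1) for the joint ball (Theorem 1).

Section 2 defines the two risks and shows how they differ. Section 3 states the upper and lower bounds, Section 4 compares the rates, and Section 5 concludes. All proofs are in the Appendix.

## 2 A Framework for Modality-Wise Risk

### 2.1 Setup and Notation

Fix a predictor $f\circ g$ with embeddings $Z=g(X)\in\mathbb R^K$. Let $P$ be the law of $Z$, with marginals $P_k$. Let $\hat P$ and $\hat P_k$ be their empirical versions from $N$ i.i.d. observations. As in the definition of risk in [1], the conditional law of the label is held fixed in both population and empirical risks. The predictor therefore enters through the given Borel function

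$$h(z)=\mathbb E[\ell(f(z),Y)\mid Z=z]\in[0,M].$$

We assume no smoothness of $h$.

Write $\mathcal U_\rho(\mu)=\{Q:\int(dQ/d\mu-1)^2d\mu\le\rho\}$, and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm. For bounded $\varphi$, [2, Lemma 1] gives

$$r_\rho(\varphi,\mu):=\sup_{Q\in\mathcal U_\rho(\mu)}\int\varphi\,dQ=\inf_{\eta\in\mathbb R}\Big\{\eta+\sqrt{1+\rho}\,\|(\varphi-\eta)_+\|_\mu\Big\}.\tag{2}$$

(For $\rho=0$, let $\eta\to-\infty$.) The *joint risk* is $r=r_{\mathcal B}(h,P)$, and its plug-in estimate is $\hat r=r_{\mathcal B}(h,\hat P)$.

Let $C$ be a copula of $P$ and let $U\sim C$. For marginals $Q=(Q_1,\dots,Q_K)$ with quantile functions $F_{Q_k}^{-1}$, put

$$\Phi(Q)=\mathbb E\,h\big(F_{Q_1}^{-1}(U_1),\dots,F_{Q_K}^{-1}(U_K)\big).$$

The *modality-wise risk* and its plug-in estimate are

$$R=\sup_{Q_k\in\mathcal U_{\rho_k}(P_k)}\Phi(Q),\qquad \hat R=\sup_{Q_k\in\mathcal U_{\rho_k}(\hat P_k)}\Phi(Q).$$

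Thus $R$ is the exact worst case under the shared-copula model of [1], applied to the embeddings.

**Assumption 1 (Regular copula).** The copula is known and has a positive, continuously differentiable density $c$ on $[0,1]^K$, with $|\partial_k\log c|\le\lambda_k$.

Independence has $\lambda_k=0$. Markov trees of bounded degree built from a fixed Frank copula have $\lambda_k$ bounded uniformly in $K$. Correlated Gaussian copulas are not covered.

Order the modalities so that $\rho_1\ge\dots\ge\rho_K$, and set

$$a_k=1+\rho_k,\qquad b_k=1+\lambda_k,\qquad A=\sum_k a_kb_k^2,\qquad D=\sum_k(b_k+\log a_k),$$

$$D_-=\sum_{k\ge2}\log(ea_k),\qquad \Gamma=D_-\sum_k a_k.$$

The symbol $\lesssim$ hides an absolute constant.

### 2.2 Why Not a Single Joint Ball?

For independent, nonatomic modalities, the smallest ball around $P$ containing all admissible shifts has radius $\prod_k a_k-1$. For general copulas, the radius $\mathcal B$ can fail even when the budgets are tiny. The same example shows that some restriction on the copula is necessary.

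**Proposition 1.** Let $K=2$ and $\rho_1>0$, and let both marginals be uniform on $[0,1]$.

1. If $\mathcal B<1/16$, then $r<R$ for some loss and some copula with density at most $2$.
2. If the copula is known only to have density at most $2$, then for every $N$ the minimax expected error in estimating $R$, in the worst case over losses, is at least $M/16$.

## 3 Sharp Bounds on the Worst-Case Risk

We begin with the joint risk. Let $\mathrm{kl}$ denote relative entropy between Bernoulli laws. The case $b=0$ of the following lemma underlies Okamoto's binomial inequalities [10].

**Lemma 1 (Square-root comparison).** For $b\ge0$, let $T_b(p)=\sqrt{b^2+(2b+1)p}$. Then $(T_b(q)-T_b(p))^2\le\mathrm{kl}(q\|p)$ for $p,q\in[0,1]$. If $q\ge p$, the right side may be halved.

**Theorem 1 (Joint upper bound).** For every $P$, $\mathcal B\ge0$, $N\ge1$ and $t>0$, with probability at least $1-2e^{-t}$,

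$$-M\sqrt{\frac{(1+\mathcal B)(t+2)}{N}}\;\le\;\hat r-r\;\le\;M\sqrt{\frac{(1+\mathcal B)\,t}{2N}}.$$

Moreover, $\mathbb E(\hat r-r)^2\le\frac54M^2(1+\mathcal B)/N$.

The right side is smaller than (1) for every $\mathcal B>0$, and its constant is optimal for each $\mathcal B$. The left side improves on (1) when $t\ge2$ and $\mathcal B\ge9/16$, and its coefficient of $t$ is optimal as $\mathcal B\to\infty$. The last assertion removes the logarithm from the bias bound of [3]. The bias can be of order $\sqrt{\mathcal B/N}$, so the $O(1/N)$ bias estimate used to derive (1) is not uniform in $P$.

For the modality-wise risk we need three more lemmas. The first replaces duality by a sequence of small best responses, in the spirit of [11]. Write $c(\cdot\mid u_{-k})$ for the conditional density of $U_k$ given the other coordinates.

**Lemma 2 (Risk linearization).** Let Assumption 1 hold and let $M=1$. With $Z_j=F_{Q_j}^{-1}(U_j)$, define

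$$G_k^Q(x)=\mathbb E\Big[c(1\mid U_{-k})\,h(x,Z_{-k})+\partial_k\log c(U)\,\mathbf 1\{Z_k>x\}\big(h(Z)-h(x,Z_{-k})\big)\Big].$$

Then $|G_k^Q|\le2b_k$, and

$$\Phi(Q+\varepsilon\Delta)=\Phi(Q)+\varepsilon\sum_k\int G_k^Q\,d\Delta_k+o(\varepsilon).\tag{3}$$

The remainder is uniform over $Q$ and over differences $\Delta_k$ of probability measures for which $Q_k+\varepsilon\Delta_k\ge0$. If $\mathcal V_k$ is the convex hull of $\mathcal U_{\rho_k}(P_k)\cup\mathcal U_{\rho_k}(\hat P_k)$, then

$$|\hat R-R|\le\sup_{Q\in\prod_k\mathcal V_k}\sum_k\big|r_{\rho_k}(G_k^Q,\hat P_k)-r_{\rho_k}(G_k^Q,P_k)\big|.\tag{4}$$

The second lemma charges all modalities to one entropy budget.

**Lemma 3 (Uniform deviation).** Let $\pi$ be a probability measure and let $H_{ki}$, for $k\le K$ and $i\le N$, be measurable functions with $|H_{ki}|\le1$. Put $u_{ki}(\nu)=(\int H_{ki}\,d\nu)_+$. For independent uniform signs $\epsilon_{ki}$ and any $L\ge K$, with $0/0=0$,

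$$\mathbb E\sup_{\mathrm{KL}(\nu\|\pi)\le L}\ \sum_k\frac{\big(\sum_i\epsilon_{ki}u_{ki}(\nu)^2\big)^2}{\sum_iu_{ki}(\nu)^2}\lesssim L\log(2KN).$$

The coding step of its proof is the entropic descent of [8]. We add a contraction argument on each level set. This avoids the loss in accuracy that comes from rounding the values $u_{ki}$.

The third lemma shows that the empirical marginals are nearly independent, even though the modalities are not. It uses the cycle decomposition from the broken-sample problem [12, 13].

**Lemma 4 (Unpairing).** Under Assumption 1, the relative entropy of the law of $(\hat P_1,\dots,\hat P_K)$ with respect to the product of the laws of the $\hat P_k$ is at most $\log(eN)\sum_k\lambda_k$.

These lemmas give our main guarantee.

**Theorem 2 (Modality-wise upper bound).** Let $K\ge2$ and let Assumption 1 hold. For all marginals, radii and sample sizes,

$$\mathbb E|\hat R-R|\lesssim M\sqrt{\frac{AD\log(2N)}{N}}.$$

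For every $t>0$, with probability at least $1-2e^{-t}$,

$$|\hat R-R|\lesssim M\sqrt{\frac{A\,(D\log(2N)+Kt)}{N}}.$$

For independent modalities, $AD$ may be replaced by $\Gamma$.

In practice, $\hat R$ plus this error certifies the predictor against every admissible shift, with no neglected terms. If the copula is misspecified, $R$ changes by at most $M$ times the total variation distance between the two copulas.

To see whether another estimator could do better, define

$$\mathfrak M_N=\sup_h\ \inf_{\tilde R}\ \sup_P\ \mathbb E|\tilde R-R|.$$

Here $P$ ranges over laws with copula $C$, and $\tilde R$ may use $h$, $C$ and the whole sample. Define $\mathfrak M_N^{\rm joint}$ in the same way for $r$.

**Theorem 3 (Risk lower bounds).**

1. $\mathfrak M_N^{\rm joint}\gtrsim M\min\{1,\sqrt{(1+\mathcal B)/N}\}$.
2. Let $K\ge2$ and $\rho_k\ge\rho_0$ for all $k$, where $\rho_0\in(0,1]$. For every copula satisfying Assumption 1 with all $\lambda_k\le\lambda$,

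$$\mathfrak M_N\ge\kappa M\min\Big\{1,\sqrt{\frac{\Gamma\log(e+N/\Gamma)}{N}}\Big\},$$

where $\kappa>0$ depends only on $\rho_0$ and $\lambda$.

Part 1 is the standard two-point bound (compare [2]) and is included for completeness. Part 2 shows that no estimator of $R$ satisfies a bound of the form (1).

## 4 Comparison of Rates

Suppose that $K\ge2$, that all radii equal $\rho\ge\rho_0$, that all $\lambda_k\le\lambda$, and that $N\ge\Gamma^2$. Theorems 2 and 3 give

$$\mathfrak M_N\asymp MK\sqrt{\frac{(1+\rho)\log(2+\rho)\log N}{N}},$$

with constants depending only on $\rho_0$ and $\lambda$. For unequal radii at least $\rho_0$, the rate is $M\sqrt{\Gamma\log N/N}$ whenever $\log a_1\lesssim D_-$. For independent modalities, this last condition is not needed.

The table gives the sample size required for a small error $\varepsilon M$, with independent modalities and $\rho_k=1$.

| Target | Sample size | Covers all admissible shifts? |
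|---|---|---|
| Joint ball of radius $\mathcal B=K$ | $\Theta(K/\varepsilon^2)$ | No |
| Enclosing joint ball | $\Theta(2^K/\varepsilon^2)$ | Yes, conservatively |
| Modality-wise set | $\tilde\Theta(K^2/\varepsilon^2)$ | Yes, exactly |

## 5 Conclusion

For known regular copulas, the modality-wise risk can be estimated directly, and the plug-in estimator is minimax optimal in the regimes of Section 4. We have not determined the sharp rate for vanishing radii or the sharp dependence on $\lambda$. Our results are statistical and do not address the cost of computing $\hat R$.

## Appendix: Technical Proofs

By scaling, take $M=1$. Besides the inequalities of Hoeffding and McDiarmid, we use four standard facts.

- **Entropy inequality.** $\int\varphi\,d\nu\le\mathrm{KL}(\nu\|\pi)+\log\int e^\varphi d\pi$.
- **Contraction** [14, Theorem 11.6]. If $\phi_i$ is $L_i$-Lipschitz and $\phi_i(0)=0$, then $\mathbb E\sup_v\sum_i\epsilon_i\phi_i(v_i)\le\mathbb E\sup_v\sum_i\epsilon_iL_iv_i$, where $v$ ranges over any bounded set.
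- **Marton's inequality** [14, Theorem 8.6]. Suppose that $\Psi(x)-\Psi(x')\le\sum_iw_i(x)\mathbf 1\{x_i\ne x_i'\}$ and $\sum_iw_i(x)^2\le v$ for all $x,x'$. For independent inputs, $\log\mathbb Ee^{s(\Psi-\mathbb E\Psi)}\le s^2v/2$ for all real $s$.
- **Le Cam's bound.** Suppose that a functional exceeds its value at a null law by at least $\delta$ on a family of alternatives. Then its minimax expected error is at least $\delta(1-\mathrm{TV})/2$. Here $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ is the distance between the null sample law and any mixture of the alternative sample laws.

Assumption 1 implies

$$c(u\mid u_{-k})\le b_k,\qquad\log\|c\|_\infty\le\sum_k\lambda_k.\tag{5}$$

Indeed, each of these densities equals $1$ somewhere. The total variation of $c(\cdot\mid u_{-k})$ is at most $\lambda_k$, and the oscillation of $\log c$ is at most $\sum_k\lambda_k$.

### Proof of Proposition 1

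For integers $l\ge1$, let $\psi_l(u)=\sin(2\pi lu_1)\cos(2\pi\lceil lu_1\rceil u_2)$. This function integrates to zero in each variable, so $c_l=1+\psi_l$ is a copula density. Also $\int\psi_l^2=1/4$. For $l\ne l'$ we have $|\int\psi_l\psi_{l'}|\le1/|l-l'|$, because only points with $\lceil lu_1\rceil=\lceil l'u_1\rceil$ contribute.

Take $h=(1+\psi_m)/2$ and $m/a_1\le l\le m$. The shift $Q_1=\mathrm{Unif}[0,l/m]$, $Q_2=P_2$ is admissible. Under $c_l$ it gives

$$R\ge\tfrac12+\tfrac12\int\psi_l(1+\psi_l)=\tfrac58.$$

For $l=\lceil m/a_1\rceil$, the nominal mean of $h$ tends to $1/2$ as $m\to\infty$. Hence $r\le\frac12+\frac12\sqrt{\mathcal B}+o(1)$, which proves part 1.

Under independence, let $w_1,w_2$ be admissible densities. The Cauchy–Schwarz and Bessel inequalities give

$$\Big(\int\psi_mw_1w_2\Big)^2\le\frac{a_1}{m}\sum_{j=1}^m\Big(\int_0^1\cos(2\pi ju)w_2(u)\,du\Big)^2\le\frac{a_1a_2}{m}.$$

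So $R\le1/2+o(1)$ under independence. Now mix uniformly over the integers $l\in[m/a_1,m]$. Relative to independence, the sample law satisfies

$$1+\chi^2=\mathbb E_{l,l'}\Big(1+\int\psi_l\psi_{l'}\Big)^N\longrightarrow1.$$

Le Cam's bound proves part 2. ∎

### Proof of Lemma 1

By Cauchy–Schwarz, $T_b(s)^2=b^2(1-s)+(b+1)^2s\ge(2b+1)^2s(1-s)$. Hence $4T_b'(s)^2\le1/(s(1-s))$, and

$$|T_b(q)-T_b(p)|\le\vartheta:=|\arcsin\sqrt q-\arcsin\sqrt p|.$$

Jensen's inequality gives $\mathrm{kl}(q\|p)\ge-2\log\cos\vartheta\ge\vartheta^2$. For $q\ge p$, concavity of $T_b$ gives

$$\mathrm{kl}(q\|p)=\int_p^q\frac{q-s}{s(1-s)}\,ds\ge4\int_p^qT_b'(s)\big(T_b(q)-T_b(s)\big)\,ds=2\big(T_b(q)-T_b(p)\big)^2.\qquad∎$$

### Proof of Theorem 1

**Step 1: Upper tail.** Fix $\eta$ and let $b=(-\eta)_+$. Then $(h-\eta)_+^2=b^2+(2b+1)\xi$ for some function $\xi$ with values in $[0,1]$. Hoeffding's bound $\Pr(\bar\xi\ge q)\le e^{-N\mathrm{kl}(q\|\mathbb E\xi)}$ for $q\ge\mathbb E\xi$, together with Lemma 1, shows that

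$$\|(h-\eta)_+\|_{\hat P}\le\|(h-\eta)_+\|_P+\sqrt{t/(2N)}$$

with probability at least $1-e^{-t}$. Apply this along a deterministic minimizing sequence for $r$ in (2).

**Step 2: Mean square.** Let $S(x)=P(h>x)$ and $\hat S(x)=\hat P(h>x)$. With $b=(-\eta)_+$,

$$\|(h-\eta)_+\|_P^2=\int_0^1T_b(S(x))^2w_\eta(x)\,dx,\qquad w_\eta(x)=\frac{2(x-\eta)_+}{2b+1},$$

and likewise for $\hat P$. Each $w_\eta$ is dominated by a convex combination of the densities $1$ and $2x$. By (2), the triangle inequality and Lemma 1,

$$(\hat r-r)^2\le(1+\mathcal B)\max_{w\in\{1,2x\}}\int_0^1\mathrm{kl}(\hat S\|S)\,w\,dx.\tag{6}$$

Since $\mathrm{kl}\le\chi^2$, we have $\mathbb E\,\mathrm{kl}(\hat S(x)\|S(x))\le1/N$. Finally, $\int_0^1\max(1,2x)\,dx=5/4$.

**Step 3: Lower tail.** The same argument bounds $(r-\hat r)_+^2$ by (6) with $\mathrm{kl}$ replaced by $\mathrm{kl}_-=\mathrm{kl}\cdot\mathbf 1\{\hat S<S\}$. For each $x$, Chernoff's bound gives $\Pr(N\,\mathrm{kl}_->s)\le e^{-s}$. For either density $w$, Jensen's inequality then gives

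$$\mathbb E\Big(N\int\mathrm{kl}_-\,w\,dx-t-1\Big)_+\le e^{-t-1}.$$

By Markov's inequality, both integrals are at most $(t+2)/N$ outside an event of probability $2e^{-t-1}\le e^{-t}$. ∎

**Sharpness.** For a Bernoulli($p$) loss,

$$r=p+\sqrt{\mathcal Bp(1-p)}\ \text{ if }p\le1/(1+\mathcal B),\qquad r=1\ \text{ otherwise}.\tag{7}$$

Three choices of $p$ justify the comments after Theorem 1.

- At $p=\frac12(1-\sqrt{\mathcal B/(1+\mathcal B)})$, the delta method gives $\sqrt N(\hat r-r)\Rightarrow\mathcal N(0,(1+\mathcal B)/4)$. The upper-tail constant is therefore optimal.
- At $p=t/N$, as $N\to\infty$, we have $\Pr(\hat r=0)\to e^{-t}$ and $r\sim\sqrt{\mathcal Bt/N}$.
- At $p=1/(4N)$ with $N\ge1+\mathcal B$, the inequality $\sqrt{\hat p}\le\sqrt N\hat p$ gives $r-\mathbb E\hat r\ge\frac16\sqrt{\mathcal B/N}$.

### Proof of Lemma 2

**Step 1: Differentiation.** The bound on $G_k^Q$ follows from (5). Let $F_k(z,v)=Q_k(-\infty,z)+vQ_k\{z\}$, which is linear in $Q_k$. We use the standard distributional transform. If $Z_k\sim Q_k$ and $V$ is an independent uniform variable, then $F_k(Z_k,V)$ is uniform and $F_{Q_k}^{-1}(F_k(Z_k,V))=Z_k$ almost surely. Therefore

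$$\Phi(Q)=\iint h(z)\,c\big(F_1(z_1,v_1),\dots,F_K(z_K,v_K)\big)\,dv\prod_kQ_k(dz_k).$$

The perturbation $\varepsilon\Delta$ moves each argument of $c$ by at most $\varepsilon$. Since $\nabla c$ is uniformly continuous, the product rule gives a first-order expansion with uniform remainder.

To identify its $k$th term, write $\psi=c(\cdot\mid U_{-k})$ and $\varphi=h(\cdot,Z_{-k})$. The coefficient of $\Delta_k(dx)$ is the expectation over $U_{-k}$ of

$$\varphi(x)\int_0^1\big[\psi(F_k(x,v))+vQ_k\{x\}\psi'(F_k(x,v))\big]dv+\int_{F_k(x,1)}^1\varphi(F_{Q_k}^{-1}(u))\psi'(u)\,du.$$

The bracket equals $\partial_v[v\psi(F_k(x,v))]$, so its integral is $\psi(1)-\int_{F_k(x,1)}^1\psi'$. Moreover, $\psi'=\psi\,\partial_k\log c$, and $u>F_k(x,1)$ if and only if $F_{Q_k}^{-1}(u)>x$. This proves (3).

**Step 2: Best responses.** Take $Q^0\in\prod_k\mathcal U_{\rho_k}(\hat P_k)$ and an integer $n$. For $l=0,\dots,n-1$, choose $S_k^l\in\mathcal U_{\rho_k}(P_k)$ that maximizes $\int G_k^{Q^l}dS_k^l$ to within $1/n$. Set

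$$Q^{l+1}=Q^l+(S^l-Q^0)/n.$$

Every $Q_k^l$ lies in $\mathcal V_k$. The final measure $Q_k^n$ is the average of the $S_k^l$, so it lies in $\mathcal U_{\rho_k}(P_k)$. Also $\int G_k^{Q^l}dQ_k^0\le r_{\rho_k}(G_k^{Q^l},\hat P_k)$.

Summing (3) over $l$ bounds $\Phi(Q^0)-\Phi(Q^n)$ by the right side of (4) plus $o(1)$. Letting $n\to\infty$ bounds $\hat R-R$. Exchanging $P_k$ and $\hat P_k$ bounds $R-\hat R$. ∎

### Proof of Lemma 3

Put $n=KN$, $J=\lceil\log_2(2n)\rceil$ and $\delta_j=2^{-j}$. For $\iota=(k,i)$, write $v_\iota(\nu)=\int H_\iota\,d\nu$. All suprema over $\nu$ are over the entropy ball.

**Step 1: Coding the level sets.** Fix $\nu$ and start with $\mu=\pi$. At stage $j=1,\dots,J$, repeat the following update for as long as possible. Choose an index $\iota$ and a sign $\sigma$ with $\sigma(v_\iota(\nu)-v_\iota(\mu))>\delta_j$. Replace $\mu$ by the probability measure proportional to $e^{\sigma\delta_jH_\iota}\mu$, and record $(j,\iota,\sigma)$.

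By Hoeffding's lemma, each update decreases $\mathrm{KL}(\nu\|\mu)$ by at least $\delta_j^2/2$. Let $m_j$ be the total number of updates through stage $j$. Geometric summation gives

$$\sum_jm_j\delta_j^2\le\tfrac43\cdot2L\le3L.\tag{8}$$

Let $\mu_j$ be the measure after stage $j$, so that $|v_\iota(\nu)-v_\iota(\mu_j)|\le\delta_j$ for all $\iota$. Define

$$E_j=\{\iota:v_\iota(\mu_j)>2\delta_j\}\setminus(E_1\cup\dots\cup E_{j-1}).$$

On $E_j$ we have $\delta_j\le u_\iota\le6\delta_j$. Outside $\bigcup_jE_j$ we have $u_\iota\le3\delta_J$. The record through stage $j$ determines $E_j$, and there are at most $(2nJ)^m$ records of length $m$.

**Step 2: A fixed level set.** Fix $j$ and a set $E$ of indices, with rows $E^k=\{i:(k,i)\in E\}$. The function $\phi_j(v)=\min(v_+,6\delta_j)^2/\delta_j$ is $12$-Lipschitz and takes values in $[0,36\delta_j]$. Omitting empty rows, define

$$Y(j,E)^2=\sup_\nu\sum_k\frac1{|E^k|}\Big(\sum_{i\in E^k}\epsilon_{ki}\phi_j(v_{ki}(\nu))\Big)^2.$$

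For a unit vector $\theta\in\mathbb R^K$, put $\beta_{ki}=\theta_k/\sqrt{|E^k|}$, so that $\sum_{\iota\in E}\beta_\iota^2\le1$. Let

$$Y_\theta=\sup_\nu\sum_{\iota\in E}\beta_\iota\epsilon_\iota\phi_j(v_\iota(\nu)).$$

Contraction, the entropy inequality and Jensen's inequality give

$$\mathbb EY_\theta\le12\,\mathbb E\sup_\nu\int\sum_{\iota\in E}|\beta_\iota|\epsilon_\iota H_\iota\,d\nu\le12\inf_{s>0}\Big(\frac Ls+\frac s2\Big)=12\sqrt{2L}.$$

Flipping $\epsilon_\iota$ changes $Y_\theta$ by at most $72\delta_j|\beta_\iota|$. By McDiarmid's inequality, $Y_\theta\le12\sqrt{2L}+51\delta_j\sqrt t$ with probability at least $1-e^{-t}$.

The unit sphere has a $1/2$-net of size at most $5^K$, and $Y(j,E)$ is at most twice the maximum of $Y_\theta$ over this net. Since $K\le L$, with probability at least $1-e^{-t}$,

$$Y(j,E)^2\lesssim L+\delta_j^2t.\tag{9}$$

**Step 3: All level sets.** Apply (9) to every stage $j$ and every record of every length $m$, with $t$ replaced by $t+j+(m+1)\log(4nJ)$. The failure probabilities sum to at most $e^{-t}$. On the remaining event, (8) shows that the level sets of every $\nu$ satisfy

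$$\sum_jY(j,E_j)^2\lesssim LJ+L\log(4nJ)+t\lesssim L\log(2n)+t.$$

Fix $\nu$ and split each row into its level sets and the remainder. We have $\sum_j\delta_j^2|E_j^k|\le\sum_iu_{ki}^2$. The remainder contributes at most $3\delta_J\sqrt N(\sum_iu_{ki}^2)^{1/2}$ to $|\sum_i\epsilon_{ki}u_{ki}^2|$. Cauchy–Schwarz over $j$ therefore gives

$$\sum_k\frac{(\sum_i\epsilon_{ki}u_{ki}^2)^2}{\sum_iu_{ki}^2}\le2\sum_jY(j,E_j)^2+18n\delta_J^2\lesssim L\log(2n)+t.$$

Integrating the tail proves the lemma. ∎

### Proof of Lemma 4

Generate the sample from $N$ independent draws from $C$, arranged as the columns of a $K\times N$ array. Permute each row independently and uniformly, obtaining $\tilde U_1,\dots,\tilde U_K$. Each $\tilde U_k$ is uniform on $[0,1]^N$ and determines $\hat P_k$.

By data processing and the chain rule, the relative entropy in question is at most $\sum_kI(\tilde U_k;W^k)$. Here $I$ is mutual information and $W^k$ is the original array with row $k$ removed.

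The density of $(\tilde U_k,W^k)$ relative to the product of its two marginals is

$$\Lambda=\frac1{N!}\sum_\sigma\prod_ic(u_{\sigma(i)}\mid w_i).$$

Let $\mathbb E_\otimes$ denote expectation under that product. Jensen's inequality gives $I(\tilde U_k;W^k)\le\log\mathbb E_\otimes\Lambda^2$. For a uniform permutation $\sigma$,

$$\mathbb E_\otimes\Lambda^2=\mathbb E_\sigma\mathbb E_\otimes\prod_ic(u_i\mid w_i)\,c(u_{\sigma(i)}\mid w_i).$$

The inner expectation factors over the cycles of $\sigma$. In each cycle, bound one factor by $b_k$ using (5). The remaining factors form a path. They integrate to $1$, because $c(u\mid w)$ integrates to $1$ in either variable. Thus

$$\mathbb E_\otimes\Lambda^2\le\mathbb E_\sigma b_k^{\#\mathrm{cycles}(\sigma)}=\prod_{i=1}^N(1+\lambda_k/i)\le(eN)^{\lambda_k}.\qquad∎$$

### Proof of Theorem 2

We may assume $K\le N$, since otherwise the bounds are trivial. Write $Z_{ki}$ for modality $k$ of observation $i$. Let $\mathbb E_0$ refer to the auxiliary model in which all $Z_{ki}\sim P_k$ are independent. The definitions of $R$ and $\hat R$ still use $C$.

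**Step 1: Ghost sample.** Let $Z'_{ki}$ be an independent copy of the auxiliary sample, with empirical marginals $\hat P_k'$. Condition on the first sample and apply the mean-square bound of Theorem 1 to each $G_k^Q$ and $\hat P_k'$. Then (4) gives

$$\mathbb E_0|\hat R-R|\le5\sqrt{\frac{KA}N}+\mathbb E_0\sup_{Q\in\prod_k\mathcal V_k}\sum_k\big|r_{\rho_k}(G_k^Q,\hat P_k)-r_{\rho_k}(G_k^Q,\hat P_k')\big|.\tag{10}$$

**Step 2: Restricting the dual variable.** For $\varphi$ with values in $[0,1]$, let

$$d_\eta=\big|\|(\varphi-\eta)_+\|_\mu-\|(\varphi-\eta)_+\|_{\mu'}\big|.$$

For $\eta<0$, expanding the squares gives $d_\eta\le d_0+|\int\varphi\,d(\mu-\mu')|$. The identity $2\varphi=(\varphi+1)^2-\varphi^2-1$ bounds the last term by $2d_{-1}+d_0$. Since $d_\eta=0$ for $\eta\ge1$, (2) yields

$$|r_\rho(\varphi,\mu)-r_\rho(\varphi,\mu')|\le4\sqrt{1+\rho}\max_{|\eta|\le1}d_\eta.\tag{11}$$

We apply this to $\varphi_k=\frac12+G_k^Q/(4b_k)$.

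**Step 3: One entropy ball.** Let $\pi_k=(P_k+\hat P_k+\hat P_k')/3$. Every $Q_k\in\mathcal V_k$ satisfies $\int(dQ_k/d\pi_k)^2d\pi_k\le3a_k$, and hence $\mathrm{KL}(Q_k\|\pi_k)\le\log(3a_k)$. Let $\pi$ be the product of the $\pi_k$ and the uniform law on $\{\pm1\}^{3K}$.

Given $Q$ and $\eta\in[-1,1]^K$, draw $U\sim C$ and put $z_k=F_{Q_k}^{-1}(U_k)$. Given $U$, draw independent signs $\xi_k,\zeta_k,\omega_k$ with respective means

$$c(1\mid U_{-k})/b_k,\qquad\partial_k\log c(U)/b_k,\qquad\eta_k.$$

Let $\nu$ be the law of $y=(z,\xi,\zeta,\omega)$. The law of $z$ has marginals $Q_k$ and density at most $\|c\|_\infty$ relative to $\bigotimes_kQ_k$. By (5),

$$\mathrm{KL}(\nu\|\pi)\le\sum_k\big(\lambda_k+\log(3a_k)+3\log2\big)\le4D.$$

Define

$$H_k(x,y)=\tfrac14-\tfrac12\omega_k+\tfrac18\Big[\xi_kh(x,z_{-k})+\zeta_k\mathbf 1\{z_k>x\}\big(h(z)-h(x,z_{-k})\big)\Big].$$

Then $|H_k|\le1$ and $\varphi_k(x)-\eta_k=2\int H_k(x,y)\,\nu(dy)$. Put $u_k(x)=(\int H_k(x,y)\,\nu(dy))_+$. By (11) and Cauchy–Schwarz, the supremum in (10) is at most

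$$32\sqrt A\sup_{\mathrm{KL}(\nu\|\pi)\le4D}\Big(\sum_k\big(\|u_k\|_{\hat P_k}-\|u_k\|_{\hat P_k'}\big)^2\Big)^{1/2}.$$

**Step 4: Symmetrization.** With $u_{ki}=u_k(Z_{ki})$ and $u_{ki}'=u_k(Z_{ki}')$,

$$\big(\|u_k\|_{\hat P_k}-\|u_k\|_{\hat P_k'}\big)^2\le\frac{\big(\sum_i(u_{ki}^2-u_{ki}'^2)\big)^2}{N\sum_i(u_{ki}^2+u_{ki}'^2)}.$$

Swapping $Z_{ki}$ with $Z_{ki}'$ preserves the auxiliary law, the prior $\pi$ and the denominator. We may therefore insert independent signs $\epsilon_{ki}$ in the numerator. Separate the two samples using $(x-x')^2\le2x^2+2x'^2$, and keep only the corresponding half of the denominator. Applying Lemma 3 conditionally on both samples gives

$$\mathbb E_0|\hat R-R|\lesssim\sqrt{AD\log(2N)/N}.\tag{12}$$

The supremum over $\nu$ is measurable: if the sample atoms of $\pi_k$ are represented by their indices, the entropy ball is a fixed separable subset of $L^1$. The intermediate expectation in (10) may be read as an outer expectation.

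For independent modalities, $G_1^Q(x)=\mathbb Eh(x,Z_{-1})$ does not involve $Z_1$. Treat $k=1$ separately with $y=(z_{-1},\omega_1)$, for which the entropy is at most $4D_-$. This replaces $\sqrt{AD}$ in (12) by $\sqrt{a_1D_-}+\sqrt{(A-a_1)D}$. Since $a/\log(ea)$ increases on $[1,\infty)$, we have $(A-a_1)\log(ea_1)\le a_1D_-$. Both square roots are therefore at most $\sqrt\Gamma$. Also $KA\le2\Gamma$.

**Step 5: Concentration.** The ball $\mathcal U_{\rho_k}(\hat P_k)$ consists of the measures $\sum_iq_{ki}\delta_{Z_{ki}}$, where $q_k$ is a probability vector with $\sum_iq_{ki}^2\le a_k/N$. By compactness and continuity, we may measurably choose weights that attain $\hat R$ at the sample $z$. Use the same weights at another sample $z'$. Integrating (3) along the segment between the two resulting measures gives

$$\hat R(z)-\hat R(z')\le\sum_{k,i}4b_kq_{ki}(z)\mathbf 1\{z_{ki}\ne z_{ki}'\}.$$

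In the auxiliary model, Marton's inequality thus applies with $v=16A/N$. In the true model the $N$ observations are the independent inputs, and it applies with $v=16KA/N$.

**Step 6: Return to the true model.** The estimator $\hat R$ depends only on the empirical marginals. The entropy inequality, Step 5 and Lemma 4 give

$$\mathbb E|\hat R-\mathbb E_0\hat R|\le\Big(\frac{32A}N\Big(\log2+\log(eN)\sum_k\lambda_k\Big)\Big)^{1/2}.$$

Together with (12), this proves the bound in expectation. Concentration in the true model then gives the tail bound. ∎

### Proof of Theorem 3

**Part 1.** Take a Bernoulli loss depending on one modality, make the other modalities constant, and use (7).

- If $\mathcal B\ge1$, compare $p=0$ with $p=1/(2N)$. The risks differ by at least $\min\{1,\sqrt{\mathcal B/(4N)}\}$, and $\mathrm{TV}\le1/2$.
- If $\mathcal B<1$, compare $p=1/4$ with $p=1/4+1/(4\sqrt N)$. The risks differ by at least $1/(4\sqrt N)$, and $1+\chi^2\le e^{1/3}$.

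Le Cam's bound applies in both cases.

**Part 2.** The even-numbered modalities will let the adversary select a few cells. The odd-numbered modalities will hide extra mass in a random set of cells.

**Step 1: Parameters.** Let $\mathcal I$ be the set of odd indices and $\mathcal J$ the set of even indices. For $k\in\mathcal I$ and $j\in\mathcal J$, put

$$\bar\rho=\sum_{k\in\mathcal I}\rho_k,\qquad\alpha_k=\rho_k/\bar\rho,\qquad s_j=\max\{1,\lfloor\log_2a_j\rfloor\},\qquad s=\sum_{j\in\mathcal J}s_j.$$

Because the radii are sorted, $D_-/6\le s\le2D_-$ and $\bar\rho\ge\frac{\rho_0}4\sum_ka_k$. Also $D_-\le\sum_ka_k$. Hence

$$\rho_0\Gamma/24\le\bar\rho s\le2\Gamma,\qquad s^2\le4\Gamma.\tag{13}$$

Since $\mathfrak M_N$ is nonincreasing in $N$, it suffices to treat $x=N/\Gamma\ge x_0$, for a large constant $x_0=x_0(\rho_0,\lambda)$. Set

$$\beta=\frac{72(1+\lambda)^2}{\rho_0},\qquad d=\lceil4s\sqrt x\rceil,\qquad p=\frac{\log x}{2\beta^2N},\qquad\tau=\sqrt{\bar\rho sp}.$$

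By (13), a sufficiently large $x_0$ ensures that $d\ge\beta$, $sdp\le1/4$ and $\tau\sqrt{\beta/2}\le1/4$.

**Step 2: Labels and loss.** Take an $s\times d$ array of cells, and assign $s_j$ of its rows to each $j\in\mathcal J$. Each modality carries a finite label.

- For $j\in\mathcal J$, the label consists of independent uniform signs $y_e$, one for each cell $e$ in its rows.
- For $k\in\mathcal I$, the label is either blank or a pair $(e,\sigma)$, where $e$ is any cell and $\sigma=\pm1$. Under the null, each pair has probability $\alpha_kp/2$.

An alternative is indexed by a set $W$ containing one cell from each row. It multiplies the probability of $(e,\sigma)$ by $1+\beta(\mathbf 1\{e\in W\}-1/d)$. This leaves the probability of a blank unchanged.

If exactly one odd modality is nonblank and its label is $(e,\sigma)$, let $h_0=\sigma y_e$. Otherwise let $h_0=0$. The loss is $h=(1+h_0)/2$. For independent labels with laws $q_k$, and $\theta_e=\mathbb Ey_e$,

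$$\mathbb Eh_0=\sum_{k\in\mathcal I}\mathbb E_{q_k}[\sigma\theta_e]\prod_{l\in\mathcal I\setminus\{k\}}q_l(\text{blank}),\tag{14}$$

where $\sigma\theta_e$ is read as zero on a blank.

**Step 3: Embedding in the copula.** Let $Z_k=(V_k,\text{label})$, where $V_k$ is uniform on $\{1,\dots,m\}$ and independent of that modality's label. Embed these pairs in $\mathbb R$ in lexicographic order, and join the marginals by $C$. We will let $m\to\infty$ with everything else fixed.

For any admissible $Q_k$, Cauchy–Schwarz gives $Q_k(V_k=v)\le\sqrt{a_k/m}$. Conditioning on $V=(V_1,\dots,V_K)$ therefore restricts $U$ to a box on which $c$ is constant up to a factor $1+o(1)$. Consequently, given $V$, the law of the labels is within $o(1)$ in total variation of $\bigotimes_kQ_k(\cdot\mid V_k)$. This holds uniformly over admissible $Q$, including the nominal marginals.

**Step 4: Risk under the null.** Fix an admissible $Q$. Let $\chi_k(v)$ be the $\chi^2$ divergence of $Q_k(\cdot\mid v)$ from the null label law. The vector $\theta$ of conditional sign means depends only on $V_{\mathcal J}$. Under the null label law, $\sigma\theta_e$ has mean zero and second moment $\alpha_kp\|\theta\|_2^2$. Thus (14) gives

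$$\mathbb Eh_0\le\sum_{k\in\mathcal I}\sqrt{\alpha_kp}\;\mathbb E\big[\sqrt{\chi_k(V_k)}\,\|\theta\|_2\big]+o(1).$$

Write $Q_k(v)=Q_k(V_k=v)$. We have $m\sum_vQ_k(v)^2(1+\chi_k(v))\le1+\rho_k$ and $m\sum_vQ_k(v)^2\ge1$. By (5) and Cauchy–Schwarz,

$$\mathbb E\big[\sqrt{\chi_k(V_k)}\mid V_{\mathcal J}\big]\le(1+\lambda)\sum_vQ_k(v)\sqrt{\chi_k(v)}\le(1+\lambda)\sqrt{\rho_k}.$$

By the entropy inequality, a law on sign vectors with mean $\theta$ has relative entropy at least $\|\theta\|_2^2/2$ from the uniform law. The chain rule then gives

$$\mathbb E\|\theta\|_2^2\le2\sum_{j\in\mathcal J}\mathrm{KL}(Q_j\|P_j)\le2\sum_{j\in\mathcal J}\log a_j\le4s.$$

Since $\sum_k\sqrt{\alpha_k\rho_k}=\sqrt{\bar\rho}$, the worst-case mean of $h_0$ is at most $2(1+\lambda)\tau+o(1)$.

**Step 5: Risk under an alternative.** We shift only the labels, independently of $V_k$. For $j\in\mathcal J$, give each of its signs $y_e$ with $e\in W$ the mean $\sqrt{\rho_0}$. This has divergence $(1+\rho_0)^{s_j}-1\le\rho_j$.

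For $k\in\mathcal I$, the event $\{e\in W,\sigma=1\}$ has probability at least $\alpha_ksp\beta/2$. Mix the label law with its conditional law on this event, giving the latter the weight $w_k=\alpha_k\tau\sqrt{\beta/2}$. The divergence is at most $2w_k^2/(\alpha_ksp\beta)=\rho_k$.

After these shifts, the nonblank probabilities sum to at most $sdp+\sum_kw_k\le1/2$. Also $\mathbb E_{q_k}[\sigma\theta_e]=w_k\sqrt{\rho_0}$. By (14), the worst-case mean of $h_0$ is at least

$$\tfrac12\tau\sqrt{\rho_0\beta/2}-o(1)=3(1+\lambda)\tau-o(1).$$

**Step 6: Indistinguishability.** The nominal law of $V$ is the same under all hypotheses. By Step 3, up to $o(1)$ in total variation we may treat the sampled labels as independent of each other and of $V$.

We use Ingster's second-moment method, mixing uniformly over $W$. For an independent copy $W'$,

$$1+\chi^2=\mathbb E\prod_{k\in\mathcal I}\Big(1+\alpha_kp\beta^2\big(|W\cap W'|-s/d\big)\Big)^N\le\mathbb Ee^{Np\beta^2|W\cap W'|}\le\Big(1+\frac{\sqrt x}d\Big)^s\le e^{1/4}.$$

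Hence $\mathrm{TV}\le1/3$ for large $m$. By Steps 4 and 5, the values of $R$ are separated by at least $\tau/2-o(1)$. Le Cam's bound and (13) give

$$\mathfrak M_N\ge\frac\tau6\ge\frac1{6\beta}\sqrt{\frac{\rho_0\,\Gamma\log(N/\Gamma)}{48N}},$$

which proves the theorem. ∎
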